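# A SHORT PROOF OF THE DIFFUSION LIMIT FOR STOCHASTIC APPROXIMATIONS WITH CONSTANT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the stochastic approximation (SA)

$$(*)\qquad X_{n+1}=X_n+ag(X_n)+af(X_n,\xi_n),$$

where the gain $a$ is constant and the noise is bounded, correlated and possibly non-additive. Let $\theta$ be the stable point of $\dot x=g(x)$. Under smoothness, global Liapunov and mixing conditions, Kushner and Huang showed that the interpolation of $(X_n-\theta)/\sqrt a$, started after the transient, converges weakly to a stationary linear diffusion as $a\to0$. We give a short proof of their theorem from a subset of their conditions. It consists of a mean square bound, one application of the martingale invariance principle, and the variation of constants formula. It needs no truncated process, stopping time, product of random matrices or separate tightness argument.

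## 1. Introduction

In [1], Kushner and Huang determined the small gain behavior of the algorithm

$$X^a_{n+1}=X^a_n+ag(X^a_n)+af(X^a_n,\xi^a_n),\qquad X^a_0=X_0\in\mathbb R^r, \tag{1.1}$$

whose noise need be neither Markov nor additive. With $\theta$ the stable point of $\dot x=g(x)$, set

$$U^a_n=(X^a_n-\theta)/\sqrt a,\qquad n(t)=N_a+\lfloor t/a\rfloor,\qquad U^a(t)=U^a_{n(t)},$$

where $N_a$ is large enough, in the sense of (2.1), for $X_0$ to be forgotten. Their main result, [1, Theorem 2], says that under their conditions (A1)–(A12) the process $U^a(\cdot)$ converges weakly to the stationary solution of the linear equation (5.1). We prove this without (A6), (A11) and one of the two inequalities in (A7). The separate tracking problem of [1, Section 7] is not considered.

The argument in [1] represents $U^a_n$ by products of random matrices, passes to a sparse sequence of gains so that these products converge almost surely, and controls the quadratic remainder by a supermartingale inequality. Three of its steps are taken from [2]. The later route of [3] and [4, Chapter 10] truncates the dynamics, proves tightness in path space, identifies the limits of subsequences, and removes the truncation. Related limit theorems are in [5], [6]. The recent papers [7], [8], [9] obtain Wasserstein rates for the law of a single iterate. They assume independent or Markov noise and a contractive or strongly convex mean field, so they do not contain the theorem of [1]. We obtain no rate here.

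Two observations shorten the proof.

First, the hypotheses force the Liapunov function to be comparable to $|x-\theta|^2$ on the whole space. The stability calculation therefore bounds $E|U^a_n|^2$. Every error of linearization can then be estimated in the mean, on the original iterates.

Second, the stability hypothesis (A7), read at the single point $x=\theta$, puts the sums of the driving noise within a bounded distance of a martingale. If that martingale is sampled every $a^{-1/4}$ steps, its normalized jumps are still small, and each jump already has nearly the right conditional covariance. No law of large numbers for the quadratic variation is needed, nor a second corrector as in [9].

The individual devices are known. The perturbed Liapunov function is that of [1]. The martingale correction is Gordin's [10], and conditional covariances of long blocks are used in [11]. Lemma 1 adapts the path length proof that a Polyak–Łojasiewicz inequality implies quadratic growth [12]. Freezing the state on short intervals, and moving the time origin back to obtain stationarity, are both found in [4]. The transfer of an invariance principle from the noise to the iterates appears in [13], [14]. The only limit theorem used without proof, apart from elementary facts on weak convergence, is the martingale invariance principle stated in Section 5.

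Section 2 lists the stability assumptions, and Section 3 proves the mean square bound. Section 4 comments on the hypotheses. Section 5 adds the mixing assumptions and proves the limit theorem.

## 2. Assumptions for the Mean Square Bound

Throughout, $a$ is small and we translate so that $\theta=0$. The letter $K$ stands for finite constants that do not depend on $x,\xi,n,a$, and a prime denotes transpose. The superscript $a$ is usually dropped from $X_n,U_n,\xi_n$. The vector $X_0$ is fixed (but see Section 4). Let $\mathcal F_n=\sigma(\xi_i,\ i<n)$, and let $E_n$ be expectation given $\mathcal F_n$. Put

$$H=g_x(0),\qquad h_n=f(0,\xi_n),\qquad k_n=f_x(0,\xi_n),\qquad \phi(x,\xi)=V_x'(x)f(x,\xi),$$

where $V$ is given by (A3). The labels below are those of [1].

**A1.** For every $a$, the noise $\{\xi^a_n\}$ is bounded, and $f(x,\xi^a_n)$ has mean zero for all $x$ and $n$.

**A2.** The function $f$ is measurable, $g$ and each $f(\cdot,\xi)$ are of class $C^2$, and $g(0)=0$.

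**A3.** $V$ is a $C^2$ Liapunov function: $V(x)>0$ for $x\ne0$, $V(x)\to\infty$ as $|x|\to\infty$, and $V(x)=x'Qx+o(|x|^2)$ at $0$, with $Q$ symmetric and positive definite.

**A4.** $V_x'(x)g(x)\le-\gamma V(x)$, where $\gamma>0$.

**A5.** $|V_{xx}(x)|\le K$ and $|f(x,\xi)|^2+|g(x)|^2\le K(1+V(x))$.

**A7.** $\sum_{i\ge n}|E_n\phi_x(x,\xi_i)|\le K(1+V^{1/2}(x))$ w.p.1.

**A12.** $|f_{xx}(x,\xi)|+|g_{xx}(x)|\le K$.

As in [1], we fix $K_0>0$ and take any integers $N_a$ with

$$\exp(-\gamma aN_a/2)\le K_0a. \tag{2.1}$$

In particular, $aN_a\to\infty$.

**Remarks on the assumptions.** By (A5), (A12) and Taylor's formula, $f$ and $f_x$ are bounded on bounded $x$-sets, uniformly in $\xi$. Hence $|h_n|+|k_n|\le K$. We compute $E_n$ with a regular conditional distribution. Then $E_n\phi(x,\xi_i)$ is $C^1$ in $x$, with gradient $E_n\phi_x(x,\xi_i)$. By continuity of the partial sums, (A7) holds for all $x$ outside one null set.

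## 3. Mean Square Boundedness of $\{U^a_n,\ \text{small } a,\ n\ge 2N_a/3\}$

**Lemma 1.** *Under* (A2)–(A5),

$$|x|^2/K\le V(x)\le K|x|^2,\qquad |e^{Ht}|\le Ke^{-\gamma t/2}\quad(t\ge0). \tag{3.1}$$

**Proof.** By (A3), $V(0)=0$, $V_x(0)=0$ and $V_{xx}(0)=2Q$. The upper bound on $V$ now follows from (A5). The second order terms of (A4) at $0$ give $2x'QHx\le-\gamma x'Qx$. Thus $y'Qy$ decays at rate at least $\gamma$ along $\dot y=Hy$, which bounds $e^{Ht}$.

By (A3), $V(x)\ge\min(1,|x|^2)/K$. With (A2) and (A5), this gives $|g|^2\le KV$. Along the solution of $\dot x_t=g(x_t)$ starting from $x$, (A4) gives $V(x_t)\le e^{-\gamma t}V(x)$. Therefore $x_t\to0$, and

$$|x|\le\int_0^\infty|g(x_t)|\,dt\le KV^{1/2}(x).\qquad\text{Q.E.D.}$$

**Theorem 1.** *Assume* (A1)–(A5), (A7) *and* (A12). *For small $a$ and all $n$,*

$$E|X_n|^2\le K\big(|X_0|^2e^{-3\gamma an/4}+a\big), \tag{3.2}$$

*with $K$ independent of $X_0$. Consequently, for fixed $X_0$ and under* (2.1),

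$$E|U_n|^2\le K\qquad\text{for all } n\ge 2N_a/3. \tag{3.3}$$

**Proof.** Define $v_n(x)=\sum_{i\ge n}E_n\phi(x,\xi_i)$. Since $\phi(0,\xi)=0$, integration of (A7) along line segments shows that the series converges absolutely, and that

$$v_n(0)=0,\qquad |v_n(y)-v_n(x)|\le K(1+|x|+|y|)\,|y-x|. \tag{3.4}$$

By (A5), $|X_{n+1}-X_n|\le Ka(1+|X_n|)$, so each $X_n$ is a bounded random variable. Apply Taylor's formula and (A4) to $V$, and (3.4) to $v_{n+1}$:

$$V(X_{n+1})+av_{n+1}(X_{n+1})\le(1-\gamma a)V(X_n)+a\big[\phi(X_n,\xi_n)+v_{n+1}(X_n)\big]+Ka^2(1+|X_n|^2).$$

Since $X_n$ is $\mathcal F_n$-measurable, the bracket has the same expectation as $v_n(X_n)$. Put $y_n=EV(X_n)$ and $L_n=y_n+aEv_n(X_n)$. By (3.1) and (3.4),

$$L_{n+1}\le L_n-\gamma ay_n+Ka^2(1+y_n),\qquad |L_n-y_n|\le Ka(1+y_n).$$

For small $a$, these give $L_{n+1}\le L_n-\frac78\gamma ay_n+Ka^2$ and $\frac67L_n-Ka\le y_n\le2L_n+Ka$. Hence

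$$L_{n+1}\le(1-\tfrac34\gamma a)L_n+Ka^2.$$

Iterating, and using $|L_0|\le K(|X_0|^2+a)$ and (3.1), we get (3.2). If $n\ge2N_a/3$, the exponential in (3.2) is at most $K_0a$. Q.E.D.

## 4. Remarks

(i) *Comparison with the hypotheses of* [1]. That paper also assumes that $V$ is $C^3$, that analogues of (A7) hold for $\phi$ (its (A6)) and for $\phi_{xx}$ (the other half of its (A7)), and that a summability condition (A11) holds for the conditional means of $h_n$. None of these is used here.

(ii) *Positivity of $V$.* In [1], strict positivity away from $0$ is used but only $V\ge0$ is written. It follows from the other conditions. Suppose that $V(y)=0$ with $y\ne0$. Choose a sphere about $0$, of radius less than $|y|$, on which $V\ge c>0$. By (A4), $V$ vanishes on the forward orbit of $y$, so that orbit stays outside the sphere. The image of the segment $[0,y]$ under the time $t$ flow must therefore meet the sphere. But on this image $V\le e^{-\gamma t}\max_{[0,y]}V$, which is less than $c$ for large $t$.

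(iii) *Random initial conditions.* Theorem 2 below also holds for a random $X_0$, provided that the assumptions remain valid when $X_0$ is adjoined to each $\mathcal F_n$. This is so if $X_0$ is independent of the noise. For bounded $X_0$ the proofs are unchanged. In general, replace $X_0$ by $X_0I_{\{|X_0|\le C\}}$. This alters the process only on an event of arbitrarily small probability, and the limit law does not depend on $C$.

## 5. The Main Weak Convergence Result

The limit will be the stationary solution of

$$dU=HU\,dt+R^{1/2}dB, \tag{5.1}$$

where $B$ is a standard Wiener process and $R$ is defined in (A9). We take $B$ to be defined on the whole line. By (3.1), the stationary solution exists and equals

$$U(t)=\int_{-\infty}^te^{H(t-s)}R^{1/2}\,dB(s).$$

Three more conditions from [1] are needed.

**A8.** For some $T_1>0$ and every $\varepsilon>0$,

$$\lim_{a\to0}\ \sup_n\ P\Big\{\max_{j\le T_1/a}\Big|a\sum_{i=n}^{n+j-1}k_i\Big|\ge\varepsilon\Big\}=0.$$

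**A9.** For each $a$, the sequence $\{h_n\}$ is stationary. With $R^a(\ell)=Eh_nh_{n+\ell}'$, the series $\sum_{\ell=-\infty}^\infty|R^a(\ell)|$ converges uniformly in $a$, and $\sum_\ell R^a(\ell)\to R$ as $a\to0$.

**A10.** The series $\sum_{i\ge0}\rho^a(i)^{1/2}$ converges uniformly in $a$, where

$$\rho^a(i)=\sup_{n,\ell\ge0}\big(E|E_nh_{n+i}h_{n+i+\ell}'-R^a(\ell)|^2\big)^{1/2}.$$

**Remarks on (A8)–(A10).** Since $|h_n|\le K$, the sums of the series in (A9) and (A10) are bounded uniformly in $a$. Since $|k_n|\le K$, (A8) implies

$$\eta_a\equiv\sup_n\Big(E\max_{j\le T_1/a}\Big|a\sum_{i=n}^{n+j-1}k_i\Big|^2\Big)^{1/2}\to0. \tag{5.2}$$

We use the following special case of [15, Chapter 7, Theorem 1.4].

**Martingale invariance principle.** *For each $a$, let $\zeta^a_k$, $k\ge0$, be $\mathbb R^r$-valued and $\mathcal G^a_{k+1}$-measurable, with $E[\zeta^a_k\mid\mathcal G^a_k]=0$, for some filtration $\{\mathcal G^a_k\}$. Suppose that $|\zeta_k^a|\le c_a$ for constants $c_a\to0$. Suppose also that, for positive constants $\tau_a\to0$ and each $t\ge0$,*

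$$\sum_{k<\lfloor t/\tau_a\rfloor}E[\zeta^a_k\zeta_k^{a\,\prime}\mid\mathcal G^a_k]\to tR\quad\text{in probability}.$$

*Then the process $\sum_{k<\lfloor t/\tau_a\rfloor}\zeta^a_k$ converges weakly in $D^r[0,\infty)$ to $R^{1/2}B(\cdot)$.*

**Theorem 2.** *Assume* (A1)–(A5), (A7)–(A10), (A12) *and* (2.1). *As $a\to0$, $U^a(\cdot)$ converges weakly in $D^r[0,\infty)$ to the stationary solution $U(\cdot)$ of* (5.1). *In particular, $U^a(0)$ converges in law to the normal distribution with mean zero and covariance $\int_0^\infty e^{Hs}Re^{H's}\,ds$.*

Because (2.1) forces $aN_a\to\infty$, this contains both assertions of [1, Theorem 2].

**Proof.** Fix $T>0$. For small $a$ we have $n(-T)\ge2N_a/3$. Thus $U^a(t)$ is defined for $t\ge-T$, and (3.3) applies to all $n\ge n(-T)$. For $t\ge-T$, define $W^a$, $W$ and $\Gamma^a$ by

$$W^a(t)=\sqrt a\sum_{i=n(-T)}^{n(t)-1}h_i,\qquad W(t)=R^{1/2}\big(B(t)-B(-T)\big),$$

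$$U^a(t)=U^a(-T)+\int_{-T}^tHU^a(s)\,ds+W^a(t)+\Gamma^a(t). \tag{5.3}$$

**Part 1.** *$W^a$ converges weakly to $W$.*

Since $\phi_x(0,\xi)=2Qf(0,\xi)$, condition (A7) at $x=0$ gives

$$\sum_{i\ge n}|E_nh_i|\le K\quad\text{w.p.1}. \tag{5.4}$$

So $p_n=\sum_{i\ge n}E_nh_i$ is bounded by $K$. For a block length $m\ge1$, put

$$S_n=h_n+\dots+h_{n+m-1},\qquad M_n=S_n+p_{n+m}-p_n.$$

Then $M_n$ is $\mathcal F_{n+m}$-measurable, $E_nM_n=0$, and $|M_n-S_n|\le K$. By (A9), $ES_nS_n'=\sum_{|\ell|<m}(m-|\ell|)R^a(\ell)$. Hence

$$E|S_n|^2\le Km,\qquad\text{and}\qquad m^{-1}ES_nS_n'\to R\quad\text{as } a\to0,\ m\to\infty. \tag{5.5}$$

For $j\ge n$ and $\ell\ge0$, let $\Delta_{j\ell}=E|E_nh_jh_{j+\ell}'-R^a(\ell)|$. By definition, $\Delta_{j\ell}\le\rho^a(j-n)$. For $\ell\ge1$, conditioning first on $\mathcal F_{j+1}$ gives $\Delta_{j\ell}\le KE|E_{j+1}h_{j+\ell}|$. So $\sum_{\ell\ge0}\Delta_{j\ell}\le K$, by (5.4). Using $\min(u,v)\le\sqrt{uv}$ and (A10), we get

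$$E|E_nS_nS_n'-ES_nS_n'|\le2\sum_{j=n}^{n+m-1}\sum_{\ell=0}^{m-1}\Delta_{j\ell}\le2\sum_{i\ge0}\min\{K,\,m\rho^a(i)\}\le K\sqrt m.$$

Also, $E|M_nM_n'-S_nS_n'|\le K(1+E|S_n|)\le K\sqrt m$. Taking $m=\lceil a^{-1/4}\rceil$, we conclude that

$$\sup_nE\big|m^{-1}E_nM_nM_n'-R\big|\to0. \tag{5.6}$$

Now set $n_k=n(-T)+km$, $\zeta^a_k=\sqrt a\,M_{n_k}$, $\mathcal G^a_k=\mathcal F_{n_k}$ and $\tau_a=am$. We have $|\zeta_k^a|\le K\sqrt a\,m\to0$, and (5.6) with the triangle inequality gives the covariance condition of the invariance principle. The terms $p_{n_k}$ telescope, so for all $t\ge0$,

$$\Big|W^a(t-T)-\sum_{k<\lfloor t/\tau_a\rfloor}\zeta^a_k\Big|\le K\sqrt a\,m\to0.$$

This proves Part 1.

**Part 2.** *For each $T_2>0$, $E\sup_{-T\le t\le T_2}|\Gamma^a(t)|\to0$.*

In this part only, $K$ may depend on $T$ and $T_2$. By (1.1), (A12) and Taylor's formula,

$$U_{n+1}-U_n=aHU_n+\sqrt a\,h_n+ak_nU_n+z_n,\qquad|z_n|\le Ka^{3/2}|U_n|^2. \tag{5.7}$$

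Sum (5.7) and compare with (5.3). With all indices between $n(-T)$ and $n(T_2)$, we get

$$\sup_{-T\le t\le T_2}|\Gamma^a(t)|\le Ka\max_n|U_n|+\sum_n|z_n|+\max_n\Big|a\sum_{i=n(-T)}^{n-1}k_iU_i\Big|. \tag{5.8}$$

The first term accounts for replacing a sum by an integral. There are at most $K/a$ indices, and $\max_n|U_n|\le(\sum_n|U_n|^2)^{1/2}$. So, by (3.3), the first two terms have expectation at most $K\sqrt a$.

For the last term, fix $0<\delta\le\min(1,T_1)$ and let $b=\lfloor\delta/a\rfloor$. By (5.7), (3.3) and the first bound in (5.5), which holds for every block length,

$$E|U_{n+j}-U_n|\le K\sqrt{aj}+Kaj\le K\sqrt\delta,\qquad j\le b.$$

On the block of $b$ indices starting at $n$, write $U_i=U_n+(U_i-U_n)$. The Schwarz inequality, (5.2) and (3.3) give

$$E\max_{j\le b}\Big|a\sum_{i=n}^{n+j-1}k_iU_i\Big|\le\eta_a\big(E|U_n|^2\big)^{1/2}+Ka\sum_{i=n}^{n+b-1}E|U_i-U_n|\le K(\eta_a+\delta^{3/2}).$$

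For small $a$, at most $K/\delta$ consecutive blocks cover the index range. So the last term of (5.8) has expectation at most $K(\eta_a/\delta+\sqrt\delta)$. Let $a\to0$ and then $\delta\to0$.

**Part 3.** *Conclusion.*

For $w\in D^r[-T,\infty)$, define

$$\Psi w(t)=w(t)+\int_{-T}^tHe^{H(t-s)}w(s)\,ds,\qquad t\ge0.$$

The map $\Psi$ preserves locally uniform convergence. It is therefore Skorokhod continuous at every continuous path. By Parts 1 and 2, $\Psi(W^a+\Gamma^a)$ converges weakly to $\Psi W$ in $D^r[0,\infty)$.

Solving the linear equations (5.3) and (5.1) from time $-T$ gives, for $t\ge0$,

$$U^a(t)=e^{H(t+T)}U^a(-T)+\Psi(W^a+\Gamma^a)(t),\qquad U(t)=e^{H(t+T)}U(-T)+\Psi W(t). \tag{5.9}$$

In each formula, the supremum over $t\ge0$ of the norm of the first term has expectation at most $Ke^{-\gamma T/2}$, with $K$ independent of $T$. This follows from (3.1), together with (3.3) for $U^a$ and stationarity for $U$.

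Let $F$ be bounded and Lipschitz on $D^r[0,\infty)$ for the Skorokhod metric of [15, Chapter 3], which is dominated by the uniform distance. Then (5.9) yields

$$\limsup_{a\to0}|EF(U^a)-EF(U)|\le K\,\mathrm{Lip}(F)\,e^{-\gamma T/2}.$$

The left side does not depend on $T$, so it is zero. Bounded Lipschitz functions determine weak convergence, and the theorem follows. Q.E.D.

**Remark.** The same proof covers a start near $\theta$ with no waiting period. Replace (2.1) by $N_a=0$, and let $X^a_0=\theta+\sqrt a\,u_a$ with nonrandom $u_a\to u$. Then (3.2) bounds $E|U_n|^2$ for all $n\ge0$, so Parts 1 and 2 hold with $T=0$. The first formula in (5.9) shows that $U^a(\cdot)$ converges weakly to the solution of (5.1) with $U(0)=u$.
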